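# When does spectral collapse force a power law? Fixed points and domains of attraction of matrix decimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue densities of random matrices with power-law variance profiles can be collapsed across system sizes by a running normalization. We prove a converse. We consider Wigner and Wishart ensembles built from arbitrary nonincreasing weights and an arbitrary entry law, and we allow any normalization. We assume one of three conditions: the entries have finite variance or otherwise lie in a stable domain of attraction; the collapsed curve has a finite second moment (first moment for Wishart); or the weights decay slowly relative to the entry law. Collapse then forces the weights to be regularly varying and the entries to lie in a stable domain of attraction. The possible curves form a two-parameter family, every member occurs, and the Beta function is a constant. In the Wigner case the curve alone determines both parameters. The proof treats decimation as a flow on pairs of a weight profile and an entry law, and solves a Callan–Symanzik equation for the tail of the spectrum.

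## I. Introduction

When spectra measured at different system sizes fall onto one curve, the collapse is usually read as a sign of scale invariance in the underlying system [1]. Fleig [2] recently gave this practice a renormalization group (RG) formulation. One decimates a random matrix by removing its smallest weights and lets a single normalization run with size. For power-law weights and finite-variance entries, Fleig found collapse, computed the Beta function, and proposed mapping out the domain of attraction of the collapsed curve. For the analysis of data, the reverse inference is the one that matters: if spectra collapse, what must be true of the system?

Random matrix theory (RMT) provides many results in the forward direction. Limit laws are known for homogeneous matrices [3,4], for variance profiles [5,6], for heavy-tailed entries [7,8], for heavy-tailed entries with a profile [9], and for Lévy–Khintchine arrays [10]. They assume the scaling behaviour of the model and derive the spectrum. For sums of independent variables the converse is classical: only stable laws arise, and the normalization must vary regularly [11,12]. That theorem has an RG interpretation [13] and analogues for sums of free variables and of invariant matrices [14,15]. Decimation poses a different problem. The model contains two unknown functions, the weight sequence and the entry law, and the spectrum mixes them nonlinearly. An oscillation in one could conceivably cancel an oscillation in the other.

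We show that this does not happen for ordered weights, under any one of the three conditions in Theorem 1. The collapsed curves are then labelled by a weight exponent $\alpha\ge0$ and an entry exponent $\theta\in(0,1]$, and the Beta function equals $1/\theta-2\alpha$. In particular we obtain the exact domain of attraction of the nondegenerate curves of Ref. [2], among all ordered weights and all entry laws. The converse remains open when all three conditions fail (Sec. V).

Section II defines the Wigner-type ensemble and its limit curves. Section III states and proves the classification, and Sec. IV carries it over to the Wishart-type ensemble. The resolvent estimates are proved in the appendices.

## II. Wigner ensemble with ordered weights

### A. Ensemble definition

Let $w_1\ge w_2\ge\dots>0$, and let $\xi$ be a nonconstant real random variable. Let $\xi_{jk}=\xi_{kj}$, $j<k$, be independent copies of $\xi$. The diagonal variables $\xi_{jj}$ are i.i.d. with any law, and independent of the rest. We set

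$$\mathbf X_N=\big(\sqrt{w_jw_k}\,\xi_{jk}\big)_{j,k\le N}.\tag{1}$$

No moments are assumed. If $\mathbb E\xi^2<\infty$ we take $\mathbb E\xi=0$, since a mean contributes a matrix of rank one. The ensemble of Ref. [2] has $w_j=j^{-\alpha}$ and finite variance.

We say that the spectra **collapse onto** $\mu$ if, for some $\gamma(N)>0$, the expected eigenvalue distribution of $\mathbf X_N/\sqrt{\gamma(N)}$ converges weakly to a probability measure $\mu\ne\delta_0$.

The weights are **regularly varying with index** $-\alpha$ if $w_{\lceil xN\rceil}/w_N\to x^{-\alpha}$ for all $x>0$. We describe the entry law by a concave function $\varphi_\circ$ and a scale $a(t)$, defined for large $t$ by

$$\varphi_\circ(u):=\mathbb E\big[1-e^{-u\xi^2}\big],\qquad t\,\varphi_\circ\big(1/a(t)\big)=1 .\tag{2}$$

For $0<\theta\le1$ we write $\xi\in\mathcal D_\theta$ if $\varphi_\circ(\lambda u)/\varphi_\circ(u)\to\lambda^\theta$ as $u\to0$, for all $\lambda>0$. By Karamata's Tauberian theorem [16, Cor. 8.1.7], this has the following meaning.

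- For $\theta<1$, the tail $\mathbb P(|\xi|>x)$ is regularly varying with index $-2\theta$.
- For $\theta=1$, the function $\mathbb E[\xi^2;|\xi|\le x]$ is slowly varying. This includes every finite variance $\sigma^2$, for which $a(N)\sim\sigma^2N$.

These are the stable domains of attraction, without any condition on the balance of the two tails.

### B. RMT definitions

For a real symmetric matrix $\mathbf H$ and a probability measure $\mu$, put

$$\mathbf G:=(1+i\mathbf H)^{-1},\qquad \mathcal N(\mathbf H):=\mathrm{Tr}\frac{\mathbf H^2}{1+\mathbf H^2}=\sum_j(1-\Re G_{jj}),\qquad n_\mu(\epsilon):=\int\frac{\epsilon x^2}{1+\epsilon x^2}\,\mu(dx).$$

The min–max principle for singular values gives

$$|\mathcal N(\mathbf H)-\mathcal N(\mathbf H')|\le\mathrm{rank}(\mathbf H-\mathbf H'),\qquad \mathcal N(\mathbf P\mathbf H\mathbf P^T)\le\mathcal N(\mathbf H)\quad\text{if }\|\mathbf P\|\le1.\tag{3}$$

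Jensen's inequality and the subadditivity of $x/(1+x)$ give

$$1-\Re G_{jj}\le\sum_k\frac{H_{jk}^2}{1+H_{jk}^2}.\tag{4}$$

Let $\mathbf G^{(j)}$ be the resolvent of the minor without index $j$, and let $\mathbf h$ be the off-diagonal part of column $j$. The Schur complement formula reads

$$1/G_{jj}=1+iH_{jj}+\mathbf h^T\mathbf G^{(j)}\mathbf h.\tag{5}$$

With a concave increasing function $\varphi$ satisfying $\varphi(0+)=0$ we associate

$$\chi(u):=\int_0^\infty e^{-v}\varphi(uv)\,dv .$$

In particular $\chi_\circ(u)=\mathbb E[u\xi^2/(1+u\xi^2)]$. Concavity gives $\min(1,v)\varphi(u)\le\varphi(uv)\le\max(1,v)\varphi(u)$, so $\chi\asymp\varphi$. Here $\asymp$ means that the ratio is bounded above and below by positive constants.

### C. Fixed-point equation

Let $S>0$ be the stable variable with $\mathbb Ee^{-vS}=e^{-v^\theta}$, so that $S=1$ when $\theta=1$. For a random variable $V\in(0,\infty)$ independent of $S$, define

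$$M_V(z):=\mathbb E\,\frac{zVS}{1+zVS}.$$

**Proposition 1.** *Let $N\to\infty$ along a sequence on which $N\varphi_\circ(u/a(N))\to u^\theta$ for all $u>0$. Suppose that, for some $d_N>0$, the empirical law of $(w_j/d_N)_{j\le N}$ tends to the law of $V$. The weights need not be ordered. Then the expected eigenvalue distribution of $\mathbf X_N/(d_N\sqrt{a(N)})$ tends to the symmetric probability measure $\mu=\mu[V,\theta]$ given by*

$$n_\mu(\epsilon)=M_V(z)=\Gamma(1+\theta)\,z^{2\theta}\epsilon^{-\theta}.\tag{6}$$

*The second equality defines an increasing bijection $\epsilon\mapsto z$ of $(0,\infty)$.*

Equation (6) is the product-profile case of the Dyson equation for $\theta=1$, and of the equation of Belinschi, Dembo and Guionnet [9] for $\theta<1$. We need it along subsequences and without integrability of $V$, so we prove it in Appendix B. With $U$ uniform on $(0,1)$, we define

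$$\mu_{\alpha,\theta}:=\mu[U^{-\alpha},\theta].$$

Thus $\mu_{0,1}$ is the semicircle law, and the $\mu_{0,\theta}$ with $\theta<1$ are the Lévy matrix laws. For $\alpha<1$, the $\mu_{\alpha,1}$ are the curves of Ref. [2] up to dilation. By Eq. (6), their second moment is $(1-\alpha)^{-2}$.

**Proposition 2.** *(i) For fixed $\theta$, the measure $\mu[V,\theta]$ determines the law of $V$. Multiplying $V$ by a constant dilates the measure by that constant.*

*(ii) If $\mu_{\alpha',\theta'}$ is a dilate of $\mu_{\alpha,\theta}$, then $(\alpha',\theta')=(\alpha,\theta)$.*

*Proof.* (i) Equation (6) recovers $z$ from $\epsilon$ and $n_\mu(\epsilon)$. It therefore recovers $M_V$ and, by Stieltjes inversion, the law of $VS$. The characteristic function of $\log S$ is $\Gamma(1-iy/\theta)/\Gamma(1-iy)$, which has no real zeros. This determines the law of $V$. The scaling is read off from Eq. (6).

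(ii) Put $x=1/z$, $m=1-n_\mu$ and $\eta=\epsilon^{-1/2}$. The negative moments of $U^{-\alpha}S$ give the asymptotic series of $m$ as $x\to0$, and Eq. (6) gives $\eta$:

$$m\sim\sum_{k\ge1}(-1)^{k-1}\frac{\Gamma(1+k/\theta)}{k!\,(1+k\alpha)}\,x^k,\qquad \eta=x\Big(\frac{1-m}{\Gamma(1+\theta)}\Big)^{1/(2\theta)}.$$

The Gevrey order of a series $\sum c_kx^k$ is the infimum of those $s\ge0$ for which $|c_k|\le C^{k+1}k!^s$. The series $m(x)$ has order $1/\theta-1$.

Compositional inversion preserves the order. This follows from Lagrange's formula and the inequality $\prod j_i!\le(\sum j_i)!$. Multiplication by a convergent series with nonzero constant term also preserves it. Hence $\eta(m)$ has order $1/\theta-1$. This series is determined by the measure, and a dilation multiplies it by a constant. So $\theta'=\theta$, and (i) gives $\alpha'=\alpha$. ∎

## III. Renormalization group analysis

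### A. Classification of spectral collapse

**Theorem 1.** *Consider the ensemble (1).*

*(i) If the weights are regularly varying with index $-\alpha\le0$ and $\xi\in\mathcal D_\theta$, then the spectra collapse onto $\mu_{\alpha,\theta}$ with $\gamma(N)=w_N^2a(N)$.*

*(ii) Conversely, suppose that the spectra collapse onto $\mu$, and that at least one of the following holds:*

- *(a) $\xi$ belongs to some $\mathcal D_\theta$, for example because it has finite variance;*
- *(b) $\mu$ has a finite second moment;*
- *(c) $\sum_{k\ge2}k^{-\delta}w_k\,\xi_{1k}^2=\infty$ almost surely, for some $\delta>0$.*

*Then there are $\alpha\ge0$ and $\theta\in(0,1]$ such that the weights are regularly varying with index $-\alpha$ and $\xi\in\mathcal D_\theta$. Moreover, $\gamma(N)/(w_N^2a(N))$ tends to a positive constant, and $\mu$ is a dilate of $\mu_{\alpha,\theta}$.*

Condition (c) says that a row of the infinite matrix fails to be square summable, with a small power to spare. The series diverges exactly when $\sum_k\varphi_\circ(k^{-\delta}w_k)=\infty$. Since $\varphi_\circ(u)\ge u\varphi_\circ(1)$ for $u\le1$, condition (c) holds for every entry law if $w_j\ge j^{-r}$ infinitely often for some $r<1$.

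Condition (b) involves only the curve. Together with Proposition 2(ii), it yields the domain of attraction asked for in Ref. [2].

**Corollary.** *Let $0\le\alpha<1$. The spectra of (1) collapse onto $\mu_{\alpha,1}$ if and only if the weights are regularly varying with index $-\alpha$ and $\xi\in\mathcal D_1$.*

Part (i) of the theorem is Proposition 1 with $d_N=w_N$. In Secs. III B–D we assume collapse onto $\mu$ and prove part (ii). Conditions (a)–(c) enter only in Sec. III D.

### B. Decimation as a flow

Collapse alone already determines the order of magnitude of the normalization.

**Lemma 1.** *There are $C,\kappa>0$ such that*

$$w_N\le Cw_{2N},\qquad \varphi_\circ(\lambda u)\le C\lambda^\kappa\varphi_\circ(u)\quad(0<\lambda,u\le1),\qquad \gamma(N)\asymp w_N^2a(N).$$

The proof is in Appendix C. The lemma is an analogue of stochastic compactness for sums of random variables.

A **state** is a pair $\omega=(w,\varphi)$ of positive functions on $(0,\infty)$. Here $w$ is nonincreasing and defined up to its values at jumps, while $\varphi$ is concave and increasing with $\varphi(0+)=0$. We fix a metric for pointwise convergence at continuity points. Define

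$$\bar w(t):=\exp\int_0^1\log w(tx)\,dx,\qquad t\,\varphi\big(1/a_\omega(t)\big)=1,$$

$$R_t\omega:=\Big(\frac{w(t\,\cdot)}{\bar w(t)},\ t\,\varphi\big(\cdot/a_\omega(t)\big)\Big).\tag{7}$$

Then $R_sR_t=R_{st}$. Both scales are multiplicative along the flow. For example, $a_\omega(st)=a_\omega(s)\,a_{R_s\omega}(t)$.

Our ensemble is the state $\omega_\circ=(w_\circ,\varphi_\circ)$ with $w_\circ(x)=w_{\lceil x\rceil}$. The state $R_N\omega_\circ$ describes it at size $N$, and decimation by a factor $b$ acts as $R_{1/b}$.

By Lemma 1 and Helly's selection theorem, the trajectory $R_t\omega_\circ$ is precompact as $t\to\infty$. Let $\Omega$ be its set of limit points, which is nonempty and compact. Every $\omega\in\Omega$ has $\bar w(1)=\varphi(1)=1$. With uniform constants it satisfies

$$w(\lambda x)\le C\lambda^{-C}w(x),\qquad w\le\bar w\le Cw,\qquad\varphi(\lambda u)\le C\lambda^\kappa\varphi(u)\tag{8}$$

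for all $x,u>0$ and $\lambda\le1$.

In particular $\varphi$ is unbounded and strictly increasing, so $R_t\omega$ is defined for all $t>0$. The same bounds show that $\bar w(t)$, $a_\omega(t)$ and $R_t\omega$ are jointly continuous in $(t,\omega)$. This holds on $\Omega$ and under limits taken along the trajectory. Hence $R_t\Omega=\Omega$, and every point of $\Omega$ is a limit of $R_N\omega_\circ$ along integers.

The flow has the fixed points

$$\omega_{\alpha,\theta}:=\big((ex)^{-\alpha},\,u^\theta\big).$$

Our aim is to show that $\Omega$ consists of one of them.

**Lemma 2.** *For each $\theta$, the set $\Omega$ contains at most one state with $\varphi(u)=u^\theta$. Such a state is a fixed point $\omega_{\alpha,\theta}$.*

*Proof.* Let $\omega=(w,u^\theta)\in\Omega$. By Proposition 1 and Lemma 1, $\mu$ is a dilate of $\mu[w(U),\theta]$. By Proposition 2(i), $\mu$ and $\theta$ determine the law of $w(U)$ up to a factor, and $\bar w(1)=1$ fixes the factor. Since $w$ is monotone, they determine $w$ on $(0,1)$.

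The same argument applies to every $R_t\omega$, so $w(tx)=\bar w(t)w(x)$ for almost all $x<1$. It follows that $\bar w(tx)=\bar w(t)\bar w(x)$, and hence $\bar w(t)=t^{-\alpha}$. Differentiating $t\log\bar w(t)=\int_0^t\log w$ gives $w(t)=(et)^{-\alpha}$. The exponent is fixed by the restriction of $w$ to $(0,1)$. ∎

### C. A Callan–Symanzik equation for the spectral tail

To identify the entry law we look at the far tail of the spectrum, where matrix entries contribute additively.

**Lemma 3.** *For $\omega\in\Omega$ and $0<t\le1$ there is a number $B_\omega(t)\in[C_t^{-1},C_t]$ such that, for $0<\delta<t$ and $0<\epsilon\le1$,*

$$(1-C_\delta\epsilon^\kappa)\iint_{[\delta,t]^2}\chi\big(\epsilon w(x)w(y)\big)\,dx\,dy\ \le\ t\,n_\mu\big(\epsilon B_\omega(t)\big)\ \le\iint_{[0,t]^2}\chi\big(\epsilon w(x)w(y)\big)\,dx\,dy .\tag{9}$$

*The constants do not depend on $\omega$.*

The proof is in Appendix D. When the two bounds agree asymptotically, collapse turns into a functional equation. The next lemma solves it for $\chi$.

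**Lemma 4.** *Let $\chi$ come from a state in $\Omega$, and let $w$ be any positive nonincreasing function on $(0,1]$. Suppose that*

$$\Phi(t,u):=\iint_{[0,t]^2}\chi\big(uw(x)w(y)\big)\,dx\,dy$$

*is finite. Suppose also that, for some positive function $B$,*

$$\Phi(t,u)=t\,\Phi\big(1,uB(t)\big)\qquad(0<t\le1,\ u>0).\tag{10}$$

*Then $\chi$ is a constant times a power.*

*Proof.* We pass to logarithmic variables:

$$g(s)=\chi(e^s),\quad f(s)=\Phi(1,e^s),\quad h=\log w,\quad\ell=\log B,\quad\Psi(t,s)=\int_0^tg(s+h(y))\,dy .$$

The integral defining $\chi$ shows that $g$ is real analytic, that $g'>0$, and that $|g^{(k)}|\le C_kg$. So $f$ and $\Psi$ can be differentiated in $s$ under the integral, and $f'>0$, $\partial_s\Psi>0$.

*Step 1: two derivatives in the scale.* We have $\Phi(t,e^s)=2\int_0^t\Psi(x,s+h(x))\,dx$. Hence $\ell(t)=f^{-1}(\Phi(t,1)/t)$ is continuous, and it is differentiable wherever $h$ is continuous. At those points put $\beta(t)=t\ell'(t)$. Differentiating Eq. (10) gives the Callan–Symanzik equation

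$$2\Psi\big(t,s+h(t)-\ell(t)\big)=f(s)+\beta(t)f'(s).\tag{11}$$

In particular $f'+\beta f''>0$.

Let $E\subset(0,1)$ be the set where $h$ is differentiable, which has full measure. At $t\in E$ the left side of Eq. (11) is differentiable in $t$, so $\beta$ is differentiable there relative to its domain. With $d:=2h-\ell$ we obtain

$$2t\,g\big(s+d(t)\big)=t\beta'f'(s)+(\beta-th')\big(f'(s)+\beta f''(s)\big).\tag{12}$$

If $f'$ and $f''$ are linearly dependent, then $f'$ is an exponential. By Eq. (12) so is $g$, and we are done. Assume from now on that they are independent.

*Step 2: the set $d(E)$ has an accumulation point.* Suppose not. Since $d$ is continuous at points of $E$, it is then constant on $E\cap J$ for some open interval $J$. There $d'=0$, so $\beta=2th'\le0$, and Eq. (12) becomes

$$2t\,g(s+d)=t\beta'f'+\tfrac{\beta}{2}\,(f'+\beta f'').$$

The left side is positive and the last term is nonpositive, so $\beta'>0$. On the other hand, comparing the coefficients of $f''$ shows that $\beta^2/t$ is constant on $E\cap J$. Thus $\beta=-c\sqrt t$ with $c\ge0$, which gives $\beta'\le0$. This is a contradiction.

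*Step 3: at most two exponents.* By Eq. (12), the translate $g(\cdot+d)$ lies in the span of $f'$ and $f''$ for every $d\in d(E)$. This property is the vanishing of $3\times3$ determinants that are analytic in $d$. By Step 2 it holds for all real $d$.

Hence $g$, $g'$ and $g''$ are linearly dependent. Since $g>0$ on $\mathbb R$ and $g(-\infty)=0$, either $g$ is a single exponential, or

$$g(s)=c_1e^{\theta_1s}+c_2e^{\theta_2s},\qquad c_1,c_2>0,\quad0<\theta_1<\theta_2 .$$

*Step 4: exactly one exponent.* In the second case, comparing coefficients in Eq. (10) gives $(\int_0^tw^{\theta_i})^2=C_i\,tB(t)^{\theta_i}$. The power means $P_i=(t^{-1}\int_0^tw^{\theta_i})^{1/\theta_i}$ then satisfy

$$(P_2/P_1)^2=C\,t^{1/\theta_1-1/\theta_2}\to0\qquad(t\to0).$$

This contradicts $P_2\ge P_1$. ∎

We call $\omega\in\Omega$ **subcritical** if there are $r,p>0$ with $rp<1$ such that

$$\bar w(x)=O(x^{-r})\quad(x\to0),\qquad\varphi(u)=O(u^p)\quad(u\to\infty).$$

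This condition keeps the largest weights from dominating the tail.

**Proposition 3.** *The set $\Omega$ contains at most one subcritical state. Such a state is a fixed point $\omega_{\alpha,\theta}$ with $\alpha\theta<1$.*

*Proof.* Let $\omega$ be subcritical. Increasing $r$ slightly, we may assume that $x^r\bar w(x)\to0$ as $x\to0$. As in the construction of Pólya peaks [17], let $t_i$ maximize $x^r\bar w(x)$ on $(0,1/i]$.

Put $\omega_i=R_{t_i}\omega$, with associated functions $w^{(i)}$ and $\chi^{(i)}$, and put $\epsilon_i=a_\omega(t_i)$. Then $\epsilon_i\to0$, and

$$w^{(i)}(x)\le x^{-r}\quad(x\le1),\qquad\chi^{(i)}(\epsilon_iu)=t_i\,\chi(u).$$

So the entry law of $\omega$ reappears in the far tail of the decimated state $\omega_i$. Pass to a subsequence on which $w^{(i)}\to w^*$, and form $\Phi$ from $\chi$ and $w^*$.

Apply Lemma 3 to $\omega_i$ with $\epsilon=\epsilon_iu$, and divide by $t_i$. The integrands are bounded by $C_u(xy)^{-rp}$, which is integrable. Letting $i\to\infty$ and then $\delta\to0$ gives

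$$t_i^{-1}\,t\,n_\mu\big(\epsilon_iuB_{\omega_i}(t)\big)\to\Phi(t,u).$$

By monotonicity the convergence is locally uniform in $u$. For each $t$, let $B(t)$ be a limit point of $B_{\omega_i}(t)/B_{\omega_i}(1)$. Comparing with the case $t=1$ yields Eq. (10).

By Lemma 4 and uniqueness of the Laplace transform, $\varphi(u)=u^\theta$. Lemma 2 now gives $\omega=\omega_{\alpha,\theta}$, and $\alpha\theta\le rp<1$.

For such a fixed point, Eq. (9) gives $n_\mu(\epsilon)\asymp\epsilon^\theta$ as $\epsilon\to0$. So all subcritical states share the same $\theta$, and by Lemma 2 they coincide. ∎

### D. Convergence of the RG flow

We now complete the proof of Theorem 1(ii). It suffices to show that $\Omega=\{\omega_{\alpha,\theta}\}$. Indeed, convergence of the first component in Eq. (7) gives regular variation of the weights. Convergence of the second gives $\xi\in\mathcal D_\theta$. The claims about $\gamma$ and $\mu$ then follow from part (i), because $n_{\mu_{\alpha,\theta}}$ is strictly increasing.

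Under condition (a), every state in $\Omega$ has $\varphi(u)=u^\theta$, and Lemma 2 finishes the proof. Under (b) or (c) we first find a subcritical state, and then show that the trajectory converges to it.

*A subcritical state under (b).* Take $t=1$ in Eq. (9), divide by $\epsilon$, and let $\epsilon\to0$. We have $n_\mu(\epsilon)\le C\epsilon$, and $\chi(u)\ge cu$ for $u\le1$. Therefore $\int_0^1w\le C$ uniformly on $\Omega$.

Apply this bound to $R_t\omega$ and use Eq. (8). The function $I(t)=\int_0^tw$ then satisfies $I(t)\le C'tI'(t)$ almost everywhere, for some $C'>1$. Hence $I(t)\le I(1)t^{1/C'}$ for $t\le1$, and

$$\bar w(t)\le I(t)/t=O\big(t^{-1+1/C'}\big).$$

Since $\varphi(u)\le u$ for $u\ge1$, every state in $\Omega$ is subcritical.

*A subcritical state under (c).* Suppose that $w_ka(k)\le k^{\delta/2}$ for all large $k$. Lemma 1 would then give $\varphi_\circ(k^{-\delta}w_k)\le Ck^{-1-\kappa\delta/2}$, and the series in (c) would converge. Therefore

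$$\limsup_{m\to\infty}\frac1m\log\big(\bar w_\circ(e^m)\,a(e^m)\big)>0 .$$

Up to a constant, the logarithm is the sum of $D(\omega):=\log(\bar w(e)a_\omega(e))$ over the states $R_{e^j}\omega_\circ$ with $j_0\le j<m$. A suitable limit of the empirical measures of these states is therefore an $R_e$-invariant probability measure on $\Omega$ with $\int D>0$.

Apply Birkhoff's ergodic theorem for $R_{1/e}$ to the functions $\log\bar w(e)$ and $\log a_\omega(e)$. It provides a state $\omega\in\Omega$ and numbers $A>r_0\ge0$ such that

$$\bar w(t)=t^{-r_0+o(1)},\qquad a_\omega(t)=t^{A+o(1)}\qquad(t\to0).$$

The second relation means that $\varphi(u)=u^{1/A+o(1)}$ as $u\to\infty$. Since $r_0/A<1$, the state $\omega$ is subcritical.

*Convergence.* By Proposition 3, the subcritical state is a fixed point $\omega_*=\omega_{\alpha,\theta}$ with $\alpha\theta<1$. We use the first-exit argument familiar from isolated invariant sets [18].

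Choose $r>\alpha$ and $p>\theta$ with $rp<1$. Let $\mathcal U$ be a closed ball about $\omega_*$ so small that

$$\bar w(1/e)\le e^r,\qquad a_\omega(1/e)\le e^{-1/p}\qquad\text{on }\Omega\cap\mathcal U.$$

Suppose that the trajectory does not converge to $\omega_*$. After shrinking $\mathcal U$, it leaves $\mathcal U$ at arbitrarily large times.

Take $s_i\to\infty$ with $R_{s_i}\omega_\circ\to\omega_*$. Let $s_i'$ be the first later time at which the distance to $\omega_*$ equals the radius of $\mathcal U$. Since $\omega_*$ is fixed, $s_i'/s_i\to\infty$. A limit point $\omega$ of $R_{s_i'}\omega_\circ$ therefore differs from $\omega_*$ and has $R_t\omega\in\mathcal U$ for all $t\le1$.

Multiplying the two bounds along this orbit gives $\bar w(e^{-m})\le e^{rm}$ and $\varphi(e^{m/p})\le e^m$. So $\omega$ is a second subcritical state, contrary to Proposition 3. This proves Theorem 1. ∎

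### E. Beta function and RG regimes

In the setting of Theorem 1, $\gamma(N)$ is regularly varying with index $1/\theta-2\alpha$. For the coupling $c=1/\gamma$, the Beta function of decimation is therefore

$$\beta^b_{\rm RG}:=\lim_{N\to\infty}\frac{\log\big[c(\lfloor N/b\rfloor)/c(N)\big]}{\log b}=\frac1\theta-2\alpha .\tag{13}$$

The coupling is relevant for $2\alpha\theta<1$, marginal for $2\alpha\theta=1$, and irrelevant for $2\alpha\theta>1$. At $\theta=1$ this is the result of Ref. [2]. By Proposition 2(ii), the shape of the collapsed curve determines $\beta^b_{\rm RG}$.

Reference [2] finds that the bulk degenerates to $\delta_0$ for $\alpha\ge1$. This comes from its renormalization condition. Fixing the second moment gives $\gamma(N)\asymp N^{-1}(\sum_{j\le N}w_j)^2$. By Karamata's theorem, this has the order $Nw_N^2$ required by Lemma 1 only when $\alpha<1$. The choice $\gamma(N)=Nw_N^2$ collapses finite-variance spectra for every $\alpha\ge0$.

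The semicircle is the only member of the family with bounded support. To see this, suppose that $\mu_{\alpha,\theta}$ has bounded support. Then $n_\mu(\epsilon)\asymp\epsilon$, and Eq. (6) gives $M_V(z)\asymp z^{2\theta/(1+\theta)}$ near zero. Since $M_V(z)/z^\theta$ is decreasing (Appendix B), this forces $\theta=1$. Then $z=\sqrt{\epsilon\,n_\mu(\epsilon)}$ is analytic and invertible at $0$, so $M_V$ is analytic at $0$. Hence $V$ is bounded and $\alpha=0$.

## IV. Wishart ensemble with ordered weights

Fix $q>0$ and weights $v_1\ge v_2\ge\dots>0$. Let $\mathbf Z$ be a $T\times N$ matrix of independent copies of $\xi$, with $N=\lfloor qT\rfloor$, and set

$$\mathbf Y=\mathrm{diag}(v_1,\dots,v_T)^{1/2}\,\mathbf Z,\qquad\mathbf C=\mathbf Y^T\mathbf Y/\gamma^2(T).$$

Collapse now means that the expected eigenvalue distribution of $\mathbf C$ tends to a probability measure $\nu\ne\delta_0$. We write $\tilde n_\nu(\epsilon)=\int\epsilon x/(1+\epsilon x)\,\nu(dx)$.

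**Theorem 2.** *(i) Suppose that $v$ is regularly varying with index $-2\alpha\le0$ and that $\xi\in\mathcal D_\theta$. Then the spectra collapse with $\gamma^2(T)=v_Ta(T)$. The limit is determined by the unique solution $z_1,z_2>0$ of*

$$q\,\tilde n_\nu(\epsilon)=M_V(z_1)=q\,M_1(z_2)=\Gamma(1+\theta)\,(z_1z_2/\epsilon)^\theta,\qquad V=U^{-2\alpha}.\tag{14}$$

*(ii) Conversely, suppose that the spectra collapse onto $\nu$. Suppose also that $\xi$ lies in some $\mathcal D_\theta$, or that $\nu$ has a finite mean, or that condition (c) holds with $v$ in place of $w$. Then the hypotheses of (i) hold for some $\alpha$ and $\theta$, and $\gamma^2(T)/(v_Ta(T))$ tends to a positive constant.*

*Proof.* We apply the Wigner arguments to the symmetric matrix with off-diagonal blocks $\mathbf Y$ and $\mathbf Y^T$. Four points change.

*Fixed-point equation.* The diagonal resolvent entries are now real. In Appendix B the sum defining $y$ splits into a row part $y_1$ and a column part $y_2$, both normalized by $T$. A row sees only columns, and a column sees only rows. With $z_1=\epsilon y_2^{1/\theta}$ and $z_2=\epsilon y_1^{1/\theta}$, Eq. (B1) becomes

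$$y_1=\mathbb E(V^{-1}+z_1S)^{-\theta},\qquad y_2=q\,\mathbb E(1+z_2S)^{-\theta}.$$

Equation (B2) turns these into Eq. (14), for a general $V$.

Let $n\in(0,\min(1,q))$ be the common value in Eq. (14). Both $z_1$ and $z_2$ increase with $n$. Hence $\epsilon^\theta=\Gamma(1+\theta)z_2^\theta\,z_1^\theta/M_V(z_1)$ increases from $0$ to $\infty$. This gives uniqueness and proves (i).

Given $\theta$ and $\nu$, Eq. (14) determines first $z_2$ and then $z_1$. So it determines $M_V$ on an interval, and everywhere by analyticity. Proposition 2(i) and Lemma 2 therefore carry over.

*Compactness.* The proof of Lemma A1 applies to rectangular blocks with comparable sides, using a row index in Eq. (5). Appendix C then applies with $v$ in place of $w^2$, and gives $\gamma^2(T)\asymp v_Ta(T)$. We form $\Omega$ from $w_\circ(x)=v_{\lceil x\rceil}$.

*Tail estimate.* Each entry now carries a single weight, so Appendix D gives

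$$(1-C_\delta\epsilon^\kappa)\int_\delta^t\chi(\epsilon w(x))\,dx\le\tilde n_\nu\big(\epsilon B_\omega(t)\big)\le\int_0^t\chi(\epsilon w(x))\,dx .$$

*Functional equation.* Equation (10) becomes $\int_0^tg(s+h(x))\,dx=f(s+\ell(t))$, so $\ell$ is strictly increasing. Differentiating at continuity points of $h$ gives

$$g\big(s+h(t)-\ell(t)\big)=\ell'(t)f'(s).$$

Since $h-\ell$ is strictly decreasing, uncountably many translates of $g$ are proportional. By analyticity all translates are, so $g$ is an exponential. This replaces Lemma 4.

The proof of Proposition 3 and the argument of Sec. III D use only these inputs, and they give (ii). ∎

For $v_t=t^{-2\alpha}$ and finite variance, fixing the mean eigenvalue gives the required order $\gamma^2\asymp T^{1-2\alpha}$ only when $\alpha<1/2$. The logarithmic flow at $\alpha=1/2$ and the saturation beyond it, reported in Ref. [2], belong to that renormalization condition. With $\gamma^2=T^{1-2\alpha}$ there is a nondegenerate limit for every $\alpha\ge0$.

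## V. Discussion

Under the conditions of Theorems 1 and 2, spectral collapse certifies a power law in the weights, up to a slowly varying factor. Exponential or log-periodically modulated weights cannot be collapsed by any normalization, and no choice of entry law compensates for them. In the Wigner case the curve also fixes the Beta function. Comparing Eq. (13) with the measured running of $\gamma$ is therefore a test of the model. Apart from the semicircle, the Wigner-type curves have no spectral edge, so edge-based stability thresholds cannot be read from them.

The ordering of the weights is essential. Let $\rho$ be the logistic density, which satisfies $|\rho'|\le\rho$. Then $\rho_t(h)=t\,\rho(h-\sin\log t)$ is nondecreasing in $t$. Draw the $\log w_j$ independently with densities $\rho_j-\rho_{j-1}$, where $\rho_0=0$. By Hoeffding's inequality, the empirical law of $(\log w_j-\sin\log N)_{j\le N}$ tends almost surely to $\rho$. For finite-variance entries, Proposition 1 gives collapse with $\gamma(N)=Ne^{2\sin\log N}$, which has no limiting Beta function.

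One case is not settled, namely when (a), (b) and (c) all fail. A further Wigner-type collapse would need weights $w_j\le j^{-1+o(1)}$, an entry law outside every $\mathcal D_\theta$, and a curve with infinite second moment. Lemmas 1–3 still hold there, but the largest weights can dominate the tail, and the two bounds in Eq. (9) need not agree. We expect that no further curves occur, but we have not proved this. Variance profiles that are not products are also outside our results.

## Appendix A: Two estimates for a single row

**Lemma A1.** *Let $\mathbf W_n=(\xi_{jk})_{j,k\le n}$ and $u_n>0$. Along any sequence $n\to\infty$, we have $n^{-1}\mathbb E\,\mathcal N(\sqrt{u_n}\,\mathbf W_n)\to0$ if and only if $n\varphi_\circ(u_n)\to0$.*

*Proof.* Sufficiency follows from Eq. (4). For necessity, suppose that $n\varphi_\circ(u_n)\ge c>0$ on a subsequence. Decreasing $u_n$, we may assume equality, so that $u_n\to0$.

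By exchangeability $\mathbb E\,\Re G_{11}\to1$. Since $|G_{11}|\le1$, it follows that $G_{11}\to1$ in probability. Put $\mathbf Q=\Re\mathbf G^{(1)}$, so that $0\le\mathbf Q\le1$. Equations (5) and (3) give $\mathbf h^T\mathbf Q\mathbf h\to0$ and $n^{-1}\mathrm{Tr}\,\mathbf Q\to1$ in probability.

Let $\mathbf y=\mathbf h-\mathbf h'$, where $\mathbf h'$ is an independent copy of $\mathbf h$. Then $\mathbf y^T\mathbf Q\mathbf y\to0$ as well. Condition on $\mathbf Q$ and on the $|y_k|$. The signs of the $y_k$ are independent and symmetric, so $\mathbf y^T\mathbf Q\mathbf y$ has mean $m=\sum_ky_k^2Q_{kk}$ and second moment at most $3m^2$. The Paley–Zygmund inequality gives $m\to0$ in probability.

Let $\tilde\varphi(u)=\mathbb E[1-e^{-u(\xi-\xi')^2}]$, with $\xi'$ an independent copy of $\xi$. By concavity,

$$\mathbb E[e^{-m}\mid\mathbf Q]\le\exp\big(-\tilde\varphi(u_n)\,\mathrm{Tr}\,\mathbf Q\big),$$

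so $n\tilde\varphi(u_n)\to0$. Choose $K$ with $\mathbb P(|\xi'|\le K)\ge1/2$. Then $\varphi_\circ(u)\le4\tilde\varphi(u)+2K^2u$. Also $\tilde\varphi(u)\ge u\tilde\varphi(1)$ for $u\le1$, and $\tilde\varphi(1)>0$ because $\xi$ is nonconstant. Hence $n\varphi_\circ(u_n)\to0$, a contradiction. ∎

**Lemma A2.** *Suppose that $N\varphi_\circ(u/a(N))\to\varphi(u)$ along a sequence, with $\varphi(0+)=0$. Let $\zeta_k$, $k\le CN$, be independent copies of $\zeta=\xi/\sqrt{a(N)}$, and put $m_N=\mathbb E[\zeta;|\zeta|\le1]$. Then $Nm_N^2\to0$. Moreover, uniformly over complex matrices $\mathbf A$ that are independent of the $\zeta_k$ and satisfy $\|\mathbf A\|\le C$,*

$$\sum_{k,l}(\zeta_k-m_N)(\zeta_l-m_N)A_{kl}-\sum_k\zeta_k^2A_{kk}\to0\quad\text{in probability.}$$

*Proof.* We have $N\,\mathbb E\min(1,\zeta^2)\le C$. Also $m_N^2=o(\mathbb E[\zeta^2;|\zeta|\le1])$. For finite variance this follows from $\mathbb E\xi=0$. Otherwise it follows from the bound

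$$|\mathbb E[\xi;|\xi|\le x]|\le K+\big(\mathbb P(|\xi|>K)\,\mathbb E[\xi^2;|\xi|\le x]\big)^{1/2},$$

on letting $x\to\infty$ and then $K\to\infty$. Thus $Nm_N^2\to0$.

Since $\limsup N\,\mathbb P(|\zeta|>K)\le C\varphi(K^{-2})$, we may replace $\zeta_k$ by $\zeta_k1_{|\zeta_k|\le K}$ for a large fixed $K$. The variables $\zeta_k-m_N$ then have mean and variance $O(1/N)$.

The off-diagonal part of $\mathbf A$ has norm $O(1)$ and squared Hilbert–Schmidt norm $O(N)$. So the off-diagonal sum has mean and variance $O(1/N)$. The error on the diagonal is $O(\sqrt N|m_N|\,(\sum\zeta_k^2)^{1/2}+Nm_N^2)$, which tends to zero in probability. ∎

Subtracting $m_N$ from every $\zeta_{jk}=\xi_{jk}/\sqrt{a(N)}$ changes the weighted matrix by rank one. We refer to this operation as centering.

## Appendix B: Derivation of the fixed-point equation

We prove Proposition 1 by the cavity method of Refs. [7–9]. Put $\tilde w_j=w_j/d_N$, and assume first that $\tilde w_j\le L$. Let $\mathbf H$ be the centered version of $(\sqrt{\epsilon\tilde w_j\tilde w_k}\,\zeta_{jk})$. By Eq. (5) and Lemma A2,

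$$G_{jj}=(1+\epsilon\tilde w_jY_j)^{-1}+o(1),\qquad Y_j=\sum_{k\ne j}\zeta_{jk}^2\,\tilde w_kG^{(j)}_{kk},$$

in probability and uniformly in $j$. The numbers $\tilde w_kG_{kk}$ lie in a compact subset of the closed right half-plane.

*Concentration.* Put $y_N=N^{-1}\sum_k(\tilde w_kG_{kk})^\theta$. Resampling or zeroing one row and column changes $\mathbf G$ by a matrix of rank at most $2$ and norm at most $2$. Hence $\sum_k|G_{kk}-G'_{kk}|\le4$.

Approximate the power $\theta$ uniformly by Lipschitz functions and apply the Efron–Stein inequality. This gives $y_N-\mathbb Ey_N\to0$ in probability. The same bound shows that the corresponding sums for the minors differ from $y_N$ by $o(1)$. Pass to a subsequence on which $\mathbb Ey_N\to y$. Then $y$ lies in the sector $|\arg y|\le\theta\pi/2$.

*Closure.* By hypothesis, $\sum_{k\le N}\zeta_k^2\to S$ in law. Its Laplace transform therefore converges locally uniformly on $\Re u\ge0$. Taking logarithms, $N\varphi_\circ(u/a(N))\to u^\theta$ locally uniformly there. So for $v\ge0$,

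$$\mathbb E\big[e^{-vY_j}\mid\mathbf G^{(j)}\big]\to e^{-v^\theta y}=\mathbb E\,e^{-vy^{1/\theta}S}.$$

Put $z=\epsilon y^{1/\theta}$, and use the formula $(1+Y)^{-s}=\Gamma(s)^{-1}\int_0^\infty v^{s-1}e^{-v-vY}dv$. For each $s>0$ we find

$$\mathbb E\,G_{jj}^s-\mathbb E(1+z\tilde w_jS)^{-s}\to0$$

uniformly in $j$. The cases $s=\theta$ and $s=1$ give

$$y=\mathbb E(V^{-1}+zS)^{-\theta},\qquad N^{-1}\mathbb E\,\mathrm{Tr}\,\mathbf G\to1-M_V(z).\tag{B1}$$

If $\Im y\ne0$, the two sides of the first equation have imaginary parts of opposite sign. So $y$ is real and positive.

For $c>0$, integration by parts gives

$$\mathbb E\frac{cS}{1+cS}=\int_0^\infty e^{-v}\big(1-e^{-(cv)^\theta}\big)\,dv=\Gamma(1+\theta)\,c^\theta\,\mathbb E(1+cS)^{-\theta}.$$

Therefore

$$M_V(z)=\Gamma(1+\theta)\,z^\theta\,\mathbb E(V^{-1}+zS)^{-\theta}.\tag{B2}$$

Equations (B1) and (B2) give Eq. (6). By Eq. (B2), $M_V(z)/z^\theta$ is decreasing, so $z^{2\theta}/M_V(z)$ increases from $0$ to $\infty$. Hence $z$ is unique, and the limit does not depend on the subsequence.

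*Unbounded weights.* Replace $\tilde w_j$ by $\min(\tilde w_j,L)$. This changes $N^{-1}\mathrm{Tr}\,\mathbf G$ by at most $4N^{-1}\#\{j:\tilde w_j>L\}$, and it changes $M_V$ by at most $\mathbb P(V>L)$. Letting $L\to\infty$ gives the same limit formula for general $V$.

Finally, $M_V(z)\to0$ as $\epsilon\to0$, which gives tightness. The limit of $N^{-1}\mathbb E\,\mathrm{Tr}\,\mathbf G$ determines the Stieltjes transform of $\mu$ on the imaginary axis. That limit is real, so $\mu$ is symmetric. ∎

## Appendix C: Compactness of the RG trajectory

We prove Lemma 1. Fix $\delta>0$ with $n_\mu(1)>3\delta$. Deleting the first $\lceil\delta N\rceil$ rows and columns changes $\mathcal N$ by at most $2\lceil\delta N\rceil$. The remaining matrix has the form $\mathbf P\,w_\circ(\delta N)\mathbf W_N\,\mathbf P^T$ with $\|\mathbf P\|\le1$. By Eq. (3) and Lemma A1,

$$\liminf_N\ N\varphi_\circ\big(w_\circ(\delta N)^2/\gamma(N)\big)>0.\tag{C1}$$

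In the other direction, for $0<x\le1$ the matrix $w_\circ(xN)\mathbf W_{\lceil xN\rceil}$ has the form $\mathbf P\mathbf X_N\mathbf P^T$ with $\|\mathbf P\|\le1$. By tightness, $N^{-1}\mathbb E\,\mathcal N(\sqrt{\lambda_N/\gamma(N)}\,\mathbf X_N)\to0$ whenever $\lambda_N\to0$. Lemma A1 gives

$$\lim_{\lambda\to0}\ \limsup_N\ N\varphi_\circ\big(\lambda\,w_\circ(xN)^2/\gamma(N)\big)=0.\tag{C2}$$

Take $x=\delta/3$ and compare Eqs. (C1) and (C2). This gives $w_\circ(\delta N/3)\le Cw_\circ(\delta N)$, and hence $w_N\le Cw_{2N}$.

Put $u_N=w_N^2/\gamma(N)$. By Eq. (C1), the bound just proved and concavity, $N\varphi_\circ(u_N)\ge c$ for large $N$. By Eq. (C2), there is $\lambda<1$ with $N\varphi_\circ(\lambda u_N)\le c/4$ for large $N$. In particular $\varphi_\circ(u_N)\asymp1/N$ and $u_N\to0$.

For small $u$, let $N$ be the largest index with $u_N\ge u$. Then

$$\varphi_\circ(\lambda u)\le\frac{c}{4N}\le\frac12\varphi_\circ(u_{N+1})\le\frac12\varphi_\circ(u).$$

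Iterating proves the second claim of the lemma. That claim, together with $\varphi_\circ(u_N)\asymp\varphi_\circ(1/a(N))$, gives $u_N\asymp1/a(N)$, which is the third. ∎

## Appendix D: The tail of the spectrum

We prove Lemma 3. Let $R_N\omega_\circ\to\omega$ along a sequence, and put $\tilde w_j=w_j/\bar w_\circ(N)$. By Lemma 1, the ratio $\gamma(\lfloor tN\rfloor)/(\bar w_\circ(N)^2a(N))$ stays in an interval $[C_t^{-1},C_t]$. Let $B_\omega(t)$ be its limit along a subsequence.

For $\mathbf H=(\sqrt{\epsilon\tilde w_j\tilde w_k}\,\zeta_{jk})_{j,k\le tN}$, collapse gives

$$N^{-1}\mathbb E\,\mathcal N(\mathbf H)\to t\,n_\mu\big(\epsilon B_\omega(t)\big).$$

Let $\mathbf H'$ be the block with indices in $(\delta N,tN]$. Its weights are at most $C_\delta$, and by Eq. (3),

$$\mathcal N(\mathbf H')\le\mathcal N(\mathbf H)\le\mathcal N(\mathbf H')+2\delta N.$$

*Upper bound.* Apply Eq. (4) to $\mathbf H'$, and use that $N\chi_\circ(u/a(N))\to\chi(u)$ locally uniformly. The diagonal entries contribute $o(N)$. Letting $\delta\to0$ gives the upper bound in Eq. (9).

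*Lower bound.* Center $\mathbf H'$ and let $\mathbf G$ be its resolvent. We have $\Re G_{jj}\le1/\Re(1/G_{jj})$. So Eq. (5) and Lemma A2 give, uniformly in $j$,

$$\mathbb E(1-\Re G_{jj})\ge\mathbb E\frac{Y}{1+Y}-o(1),\qquad Y=\sum_{k\ne j}\epsilon\tilde w_j\tilde w_k\,\zeta_{jk}^2\,r_k .$$

Here the numbers $r_k=\Re G^{(j)}_{kk}\in[0,1]$ are independent of row $j$. By Eq. (4), Lemma 1 and $Nm_N^2\to0$, we have $\mathbb E(1-r_k)\le C_\delta\epsilon^\kappa$ for large $N$.

Put $p_k(v)=\varphi_\circ(v\epsilon\tilde w_j\tilde w_k/a(N))$ and $P(v)=\sum_{k\ne j}p_k(v)$. Then $P(v)\le\max(1,v)P(1)$ and $P(1)\le C_\delta\epsilon^\kappa$. Concavity gives

$$\mathbb E[e^{-vY}\mid r]\le\exp\Big(-\sum_kr_kp_k(v)\Big),$$

and therefore

$$1-\mathbb Ee^{-vY}\ge(1-C_\delta\epsilon^\kappa)P(v)-\tfrac12P(v)^2.$$

Integrate this against $e^{-v}dv$, and use $P(1)\le C\int e^{-v}P(v)\,dv$. We obtain

$$\mathbb E\frac{Y}{1+Y}\ge(1-C_\delta\epsilon^\kappa)\sum_{k\ne j}\chi_\circ\big(\epsilon\tilde w_j\tilde w_k/a(N)\big).$$

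Summing over $j$, dividing by $N$ and passing to the limit gives the lower bound in Eq. (9). ∎
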